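# The Worst-Case Cost of Information-Theoretic Safe Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-Theoretic Safe Exploration (ISE) selects the safe evaluation that is most informative about the safety of some parameter. ISE-BO combines it with Max-value Entropy Search (MES). We determine how far their exploration guarantee can be improved. Let β be the confidence multiplier and $c_1=1/(\pi\ln 2)$. For any continuous kernel on a compact domain, both methods certify the reachable safe set (defined with multiplier β + 1) once the number of iterations exceeds $e^{c_1\beta^2}$ times a polynomial in β, the information capacity and the inverse accuracy. Our main result is that this exponential factor is necessary, including the constant $c_1$. The matching example uses the RBF kernel on an interval, with true noise much smaller than the modeled noise. It applies to every rule that interleaves ISE steps with MES steps based on the exact mutual information. When the noise matches the model, such rules can need $\exp(\Omega(L^{2/3}))$ iterations on an interval of $L$ lengthscales, for functions of norm at most $L$. ISE can need $\exp(\Omega(L^{1/3}))$ even when the norm is bounded. Changing one constant in the ISE formula makes the cost of these instances polynomial in $L$.

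**Keywords:** Safe Bayesian Optimization, Safe Exploration, Information Gain, Lower Bounds, Gaussian Processes

## 1 Introduction

A safe optimization algorithm may evaluate a parameter only after its data certify that the parameter satisfies an unknown constraint. It starts from one safe seed, so it has to enlarge the certified region before it can reach a distant optimum. The number of evaluations spent on this expansion decides whether the algorithm is useful.

Bottero et al. (2022, 2024) drive the expansion with the mutual information between the next observation and the safety of a single parameter. Their criterion, ISE, needs no Lipschitz constant and performs well in experiments. Its reachability guarantee, however, covers only finite domains. The bound is proportional to the number of safe parameters and contains a factor $\exp(4c_1\beta^3/\varepsilon)$, where ε is the accuracy and $c_1=1/(\pi\ln2)$ comes from their approximation of the entropy. We ask how much of this exponential belongs to the algorithm.

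**Our contribution** In the worst case, exactly $\exp((c_1+o(1))\beta^2)$ does.

- We prove an upper bound with this factor for ISE and ISE-BO on arbitrary compact domains. It is polynomial in $1/\varepsilon$ and has no factor for the number of parameters. Its benchmark uses a multiplier larger by one (Theorem 3).
- We prove a matching lower bound for the RBF kernel on an interval or a fine grid, with zero prior mean and small true noise. It holds for every interleaving of ISE with exact MES, so rescaling or staging the two criteria does not help (Theorem 5, Corollary 6).
- We prove superpolynomial lower bounds when the noise matches the model. For ISE, one of them keeps the norm, noise and failure probability fixed and lets only the domain grow (Theorem 7). With a large constant prior mean, ISE can also leave almost the whole domain uncertified (Theorem 8).
- Replacing $c_1$ by $\beta^{-2}$ in the acquisition function removes the exponential factor from the upper bound, and makes the zero-mean instances polynomial (Corollary 9).

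The cause is a gap between believing that a parameter is safe and certifying it. A parameter whose posterior mean is almost β standard deviations above the threshold may not yet be evaluated, but its safety has entropy of only about $e^{-c_1\beta^2}$. A parameter exactly on the threshold still offers about $1/n$ nats after $n$ evaluations. ISE therefore prefers the second. The difficulty is to show that exponentially many evaluations aimed elsewhere do not certify the first by accident, although the kernel is analytic and the design is adaptive.

### 1.1 Related work

SafeOpt (Sui et al., 2015) explores by uncertainty sampling, with a bound polynomial in β. Prajapat et al. (2024) remove the dependence on the discretization for uncertainty-based rules. Hübotter et al. (2024) give rates for criteria that target function values instead of signs, under a submodularity assumption. Like these works, our upper bound uses the information-gain argument of Srinivas et al. (2010). The closest results are the upper bounds of Bottero et al. (2022, 2024), and we know of no published lower bound for ISE or ISE-BO. The lower bounds of Scarlett et al. (2017) concern unconstrained optimization. Fiedler et al. (2024) observe that overestimating the norm can stall safe exploration. In Theorem 5 the norm is known exactly, and the same confidence intervals allow polynomial exploration.

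The balance between a $1/n$ gain and a Gaussian tail also underlies the result of Ryzhov (2016) that expected improvement samples suboptimal arms only logarithmically often. Golovin et al. (2010) show that greedy information gain can be inefficient in discrete active learning, and Takeno (2026) reports experiments in which MES stays at local optima.

Two classical tools enter our proofs. We bound posterior covariances with the conjugation method of Combes and Thomas (1973); see Stein (2011) and Cai et al. (2024) for related screening questions. We compare posterior variances with the determinant formula of Karlin and McGregor (1959).

## 2 Problem Statement and Preliminaries

We want to maximize an objective $f$ on a compact metric space $\mathcal X$, evaluating only parameters with $s(x)\ge0$. A seed $x_0$ with $s(x_0)\ge0$ is given. Evaluating $x_n$ returns $f(x_n)$ and $s(x_n)$, each with independent $\mathcal N(0,R^2)$ noise, where $0\le R\le1$.

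### 2.1 Probabilistic model

Let $k$ be a continuous kernel with $0<k(x,x)\le1$ and reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|$. We assume $\|f\|^2+\|s\|^2\le B^2$ with $B>0$. The algorithm models $f$ and $s$ as independent zero-mean Gaussian processes (GPs) with kernel $k$ and noise variance one. The noise thus matches the model when $R=1$.

The two posteriors share a covariance $k_n$ and a standard deviation $\sigma_n$. Their means are $\mu_n^f$ and $\mu_n=\mu_n^s$. The function $k_n$ is the reproducing kernel of the norm
$$\|u\|_n^2=\|u\|^2+\sum_{i\le n}u(x_i)^2 .$$
The information capacity is $\gamma_n=\max\frac12\ln\det(I+K)$, over kernel matrices $K$ of $n$ points of $\mathcal X$.

We use the self-normalized bound of Abbasi-Yadkori (2012, Chapter 3). Fix a measurable $Q\subseteq\mathcal X$ and one of the noise sequences $(\nu_i)$. With probability at least $1-\delta'$, for all $n$ and all $u$ in the RKHS,
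$$\Big|\sum_{i\le n,\ x_i\in Q}\nu_iu(x_i)\Big|\le R\,\|u\|_n\sqrt{2\gamma_n(Q)+2\ln(1/\delta')},\tag{1}$$
where $\gamma_n(Q)$ is the capacity of $Q$.

### 2.2 Safe set

Following Chowdhury and Gopalan (2017) and Bottero et al. (2024), set
$$\beta_n=B+b_n,\qquad b_n=R\sqrt{2\gamma_n+2\ln(e/\delta)}.\tag{2}$$
The noise contributes $\xi_n=\sum_i\nu_ik_n(\cdot,x_i)$ to a posterior mean. Let $E$ be the event that $\|\xi_n\|_n\le b_n$ for all $n$ and both functions. By (1), $\mathbb P(E)\ge1-\delta$. For $g\in\{f,s\}$ we have $\langle g-\mu_n^g+\xi_n,u\rangle_n=\langle g,u\rangle$. Hence, on $E$,
$$\|\mu_n^g-g\|_n\le\|g\|+b_n,\qquad |\mu_n^g-g|\le(\|g\|+b_n)\,\sigma_n.\tag{3}$$
The certified sets are
$$S_0=\{x_0\},\qquad S_n=S_{n-1}\cup\{x\in\mathcal X:\mu_n(x)\ge\beta_n\sigma_n(x)\}.\tag{4}$$
On $E$ they contain only safe parameters.

### 2.3 Largest reachable safe set

We use the benchmark of Bottero et al. (2024), with a constant multiplier β.

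**Definition 1 (Reachable safe set).** A dataset is *well behaved* if $|\mu_j-s|\le\beta\sigma_j$ on $\mathcal X$ after each of its prefixes. Let $R_\varepsilon(\Omega)$ be the set of parameters certified by (4), with multiplier β, for every well behaved dataset whose final posterior has $\beta\sigma\le\varepsilon$ on Ω. The reachable safe set is $S_\varepsilon^\beta=\bigcup_jR_\varepsilon^j(\{x_0\})$.

The operator $R_\varepsilon$ is monotone in Ω.

## 3 Safe Optimization Algorithms

### 3.1 Safe exploration

The gain from evaluating $x$ about the safety of a *target* $z$ depends on two numbers,
$$r_n(z)=\frac{\mu_n(z)}{\sigma_n(z)},\qquad q_n(x,z)=\frac{k_n(x,z)^2}{\sigma_n^2(z)\,(1+\sigma_n^2(x))}\le\frac12 .\tag{5}$$
For $0<c\le1/2$, the expected decrease of the approximate entropy $(\ln 2)\,e^{-cr^2}$ is
$$J(r,q)=\ln2\left[e^{-cr^2}-\sqrt{\frac{1-q}{1-(1-2c)q}}\,\exp\Big(-\frac{cr^2}{1-(1-2c)q}\Big)\right].\tag{6}$$
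The criterion of Bottero et al. is the case $c=c_1\approx0.459$. We also allow $J$ to be the exact mutual information between the observation and the sign of $s(z)$, and then we put $c=1/2$. ISE maximizes
$$\alpha_n^{\rm ISE}(x)=\max_{z\in\mathcal X}J\big(r_n(z),q_n(x,z)\big)$$
over $S_n$. We call a joint maximizer $(x,z)$ an *optimal pair*.

**Lemma 2.** *Each of these gains is strictly increasing in $q\in[0,1/2]$ and satisfies*
$$\tfrac c4\,q\,e^{-cr^2}\le J(r,q)\le\min\{q,\ (1+r^2)e^{-cr^2}\}.$$

*Proof.* See Appendix A.1.

### 3.2 Optimization

Let $\alpha_n^{\rm MES}(x)$ be the exact posterior mutual information between a noisy observation of $f(x)$ and the maximum of $f$ over the current safe set (Wang and Jegelka, 2017). ISE-BO maximizes $\max\{\alpha_n^{\rm ISE},\alpha_n^{\rm MES}\}$ over $S_n$.

An *interleaving* is any rule in which each $x_{n+1}$ maximizes one of the two criteria over $S_n$. The choice of criterion may depend on the whole history. Examples are ISE, ISE-BO, ISE-BO with rescaled components, and ISE followed by MES.

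## 4 Theoretical Results

The proofs of the results in this section are in Appendix A.

### 4.1 Convergence

**Theorem 3.** *Run ISE or ISE-BO. Let $0<\varepsilon\le1$, $\beta\ge\beta_N+1$ and $\bar\gamma=\max\{1,\gamma_N\}$. If*
$$N\ \ge\ \frac{256\,\beta^4\bar\gamma^2}{c\,\varepsilon^2}\;e^{c\beta_N^2},\tag{7}$$
*then $S_N\supseteq S_\varepsilon^\beta$ on $E$.*

### 4.2 Lower bounds

From now on $k(x,x')=e^{-|x-x'|^2/2}$, and norms are those of its RKHS on the whole space. Except in Theorem 8, $L$ is an integer, the seed is $x_0=1$, and $\mathcal X$ is either $[-1,L]$ or the grid $[-1,L]\cap L^{-3}\mathbb Z$. Our constraints are
$$s=a(\psi+\psi_L),\qquad\psi(x)=xe^{-x^2/2},\qquad\psi_L(x)=L^{-1/2}\psi(4x/L),\tag{8}$$
with $1\le a\le B/3$. They have $\|s\|\le3a/2$, and their safe region is $[0,L]$.

**Lemma 4.** *If $L$ is large, $\beta\le2L$ and $\varepsilon=L^{-2}$, then every constraint (8) has $\mathcal X\cap[1,L]\subseteq S_\varepsilon^\beta$.*

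So the right endpoint is reachable. Our main result bounds the time needed to reach it.

**Theorem 5.** *Fix $c\in(0,1/2]$ and $\eta>0$. There is a constant $C$ with the following property. Suppose that*
$$C\le B\le L\le\min\{N,B^4\},\qquad C\ln^{3/2}N\le L,\qquad b_N\le B/C,\qquad\ln N\le(c-\eta)B^2.\tag{9}$$
*Then there are a constraint (8) and an objective $f$ with $\|f\|^2+\|s\|^2=B^2$ such that $f$ has a positive global maximum at $L$ and, on $E$, every interleaving satisfies*
$$L\notin S_N,\qquad\max_{x\in S_N}f(x)\le L^{-1/5}f(L).$$

Thus the best certified parameter attains a vanishing fraction of the safe optimum. Combining the two theorems identifies the exponent.

**Corollary 6.** *Fix $c$ and $\delta<1/2$.*

*(a) Let $R\le B^{-3}$, $L=\lceil B^3\ln B\rceil$ and $\varepsilon=L^{-2}$. For ISE or ISE-BO, let $T$ be the least $N$ such that $\mathbb P(S_N\supseteq S_\varepsilon^{2B})\ge1-\delta$ for all $f,s$ allowed in Section 2. As $B\to\infty$, we have $\beta_T\sim B$ and*
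$$T=\exp\big((c+o(1))\,\beta_T^2\big).$$

*(b) Let $R=1$ and $B=L\to\infty$. Then the conclusion of Theorem 5 holds with $N=\exp(\Omega(L^{2/3}))$.*

The exponent in (a) is $1/(\pi\ln2)$ for the published criterion and $1/2$ for the exact mutual information. In this worst case, the approximation is exponentially faster than the quantity it approximates.

A large norm is not essential, because (2) makes $\beta_n$ large on any large domain.

**Theorem 7.** *Fix $c$ and δ, and let $R=1$, $B=3$ and $s=\psi+\psi_L$. There is $c'>0$ such that, for large $L$ and $N=\lfloor\exp(c'L^{1/3})\rfloor$, ISE satisfies $\mathbb P(L\in S_N)\le\delta+2/N$.*

In these examples we show only that one end of the interval stays uncertified. Much more can stay uncertified if the prior already considers violations unlikely. A constant prior mean θ is the same as a zero-mean GP with safety threshold $-\theta$.

**Theorem 8.** *Let $\mathcal X\subset\mathbb R^d$ be compact and contain $0$ and a seed of length one. Give the constraint the prior mean θ, let $s=\theta(1-k(\cdot,0))\ge0$, and use $B=2\theta$ in (2). Suppose that θ is large in terms of $c$, that $N\le e^{c\theta^2/20}$ and that $b_N\le\theta/100$. Then, on $E$, ISE satisfies*
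$$S_N\subseteq\{x:|x|\le C\ln^{3/2}(4N)\},$$
*with an absolute constant $C$.*

For example, take $\mathcal X=[-1,L]$, $R=1$, $\theta=L$ and fixed δ. Every parameter is safe, yet after $e^{\sqrt L}$ iterations ISE has certified a set of length $O(L^{3/4})$.

### 4.3 A polynomial variant

Choosing $c=\beta^{-2}$ in (6) keeps the closed form and bounds the exponential in (7) by $e$. In particular, the instances of Theorems 5 and 7 are not intrinsically hard.

**Corollary 9.** *Fix δ, and let $B\le L$ with $L$ large. With $c=(2L)^{-2}$ and any constraint (8), ISE and ISE-BO certify $\mathcal X\cap[1,L]$ within $L^{13}$ iterations on $E$.*

## 5 Discussion and Limitations

The lower bounds are worst-case statements for large multipliers. At the heuristic value $\beta=2$ used in the experiments of Bottero et al. (2022), the factor $e^{c_1\beta^2}$ is about six. Our results are consistent with those experiments. They concern the multipliers that the safety guarantee prescribes.

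The sharp exponent is proved for small true noise, including none. For $R=1$ and fixed $c$ we have no matching upper bound, and we do not know whether the exponents $2/3$ and $1/3$ are optimal. We have not optimized the polynomial factors.

Theorem 5 concerns MES as a mutual information. It does not cover closed-form or Monte Carlo approximations, such as the surrogate $\sigma_n^2/(\phi-\mu_n^f)^2$ analyzed by Bottero et al. (2024).

## 6 Conclusions

The exploration bound of ISE and ISE-BO can be reduced to $e^{c_1\beta^2}$ times polynomial factors, and this exponent cannot be reduced in general. The entropy of a safety indicator becomes negligible well before the parameter is certified. An uncertainty measure that stays substantial up to the certification level avoids the exponential cost.

## Appendix A. Proofs

### A.1 The gain and the upper bound

**Proof of Lemma 2.** In (6), the square root is strictly decreasing in $q$ and the second exponential is nonincreasing. The square root lies between $\sqrt{1-q}$ and $\sqrt{1-2cq}\le1-cq$. Hence $(\ln2)\,cq\,e^{-cr^2}\le J\le e^{-cr^2}$. With $v=cr^2$,
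$$\frac J{\ln2}\le\big(e^{-v}-e^{-v/(1-q)}\big)+\big(1-\sqrt{1-q}\big)\le\Big(\frac2e+0.6\Big)q,$$
so $J\le q$.

For the exact gain, let $H$ be the binary entropy, and let φ and Φ be the standard normal density and distribution function. The safety probability is $p=\Phi(r)$ before the observation and $p'=\Phi\big((r+\sqrt q\,Z)/\sqrt{1-q}\big)$ after it, with $Z$ standard normal and $\mathbb Ep'=p$.

The function $U=\varphi\circ\Phi^{-1}$ has $U''=-1/U$, and by concavity $U(p)\ge\sqrt{2/\pi}\,p(1-p)$. Since $H''=-1/(p(1-p))$, the function $H-\sqrt{2/\pi}\,U$ is concave. Jensen's inequality gives
$$J\ge\sqrt{2/\pi}\,\big(U(p)-\mathbb EU(p')\big)=\tfrac1\pi e^{-r^2/2}\big(1-\sqrt{1-q}\big)\ge\tfrac q8e^{-r^2/2}.$$
An observation with larger $q$ is equivalent to one with smaller $q$ followed by a conditionally independent one. The second has positive gain by the last display, so $J$ is strictly increasing.

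Finally, data processing gives $J\le-\frac12\ln(1-q)\le q$. Also $J\le H(\Phi(-|r|))\le(1+r^2)e^{-r^2/2}$, because $H(p)\le p\ln(e/p)$ and $\Phi(-|r|)\le\frac12e^{-r^2/2}$. ∎

**Proof of Theorem 3.** Both criteria are at most $\ln(1+\sigma_t^2(x))$ at $x$, by Lemma 2 and data processing. Moreover $\sum_{t<N}\ln(1+\sigma_t^2(x_{t+1}))\le2\bar\gamma$. So some $t<N$ has $\max_{S_t}\alpha_t^{\rm ISE}\le2\bar\gamma/N$. We show that $R_\varepsilon(S_t)\subseteq S_t$, which implies the theorem by monotonicity.

Append $M=\lceil3\beta^2\bar\gamma/\varepsilon^2\rceil\le N$ fictitious observations to the first $t$ real ones. Each is taken at a point $x_j'\in S_t$ of largest current variance and has the exact value $s(x_j')$. The variances at the chosen points sum to at most $2\gamma_M/\ln2\le3\bar\gamma$. The final posterior therefore has $\beta\sigma\le\varepsilon$ on $S_t$.

Let primes denote the posterior and its norm after any number of fictitious observations. The normal equations give
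$$\langle s-\mu',u\rangle'=\langle s-\mu_t,u\rangle_t\quad\text{for all }u.\tag{10}$$
Thus $\|s-\mu'\|'\le\beta_t$ by (3). The extended dataset is well behaved, and in particular it certifies no unsafe parameter.

Now let $z\notin S_t$ be safe. Then $|r_t(z)|\le\beta_t$. Put $u=k_t(\cdot,z)/\sigma_t(z)$, so that $\|u\|_t=1$. By Lemma 2, $u^2\le16\bar\gamma e^{c\beta_N^2}/(cN)$ on $S_t$. Since $M\le4\beta^2\bar\gamma/\varepsilon^2$, condition (7) yields
$$\sum_ju(x_j')^2\le\vartheta^2,\qquad\vartheta=\frac1{2\beta}.$$
It follows that $\sigma_t(z)=u(z)\le\sqrt{1+\vartheta^2}\,\sigma'(z)$. Inserting $u$ in (10) gives
$$\frac{\mu'(z)-\mu_t(z)}{\sigma_t(z)}=\sum_j(s-\mu')(x_j')\,u(x_j')\le\beta_t\vartheta .$$
Therefore
$$\frac{\mu'(z)}{\sigma'(z)}\le\beta_t(1+\vartheta)\sqrt{1+\vartheta^2}\le(\beta-1)\Big(1+\frac1\beta\Big)<\beta.$$
The real prefixes do not certify $z$ with multiplier β either, since $z\notin S_t$. Hence $z\notin R_\varepsilon(S_t)$. ∎

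### A.2 Properties of the RBF posterior

Expanding $\langle k_n(z,\cdot),k(\cdot,x')\rangle_n$ gives
$$k(z,x')=k_n(z,x')+\sum_{i\le n}k_n(z,x_i)\,k(x_i,x').\tag{11}$$
With $x'=z$, this shows that some $i\le n$ satisfies
$$\min\{|k_n(x_i,z)|,\ k(x_i,z)\}\ge\frac{1-\sigma_n^2(z)}n.\tag{12}$$
In an optimal pair, $x$ maximizes $q_n(\cdot,z)$ over $S_n$, which contains every $x_i$. Hence every optimal pair has
$$|k_n(x,z)|\ge\frac{1-\sigma_n^2(z)}{\sqrt2\,n}.\tag{13}$$
We also use the elementary bounds
$$\sigma_n^2(z)\ge\frac1{n+1},\qquad\sigma_{n+1}^2(z)\ge\frac{\sigma_n^2(z)}{1+\sigma_n^2(x_{n+1})}.\tag{14}$$
On the line, the reproducing property gives $|u^{(j)}|\le\sqrt{(2j-1)!!}\,\|u\|\le\sqrt{2^jj!}\,\|u\|$.

The next lemma limits how far any $N$ observations can carry information.

**Lemma 10.** *For any $n\le N$ observation points in $\mathbb R^d$,*
$$|k_n(x,z)|\le6N\exp\big(-|x-z|/\sqrt{\ln(4N)}\big).$$

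*Proof.* Let $\lambda=1/\sqrt{\ln(4N)}$ and let $w$ be a unit vector in the direction of $x-z$. Define
$$\tilde k(y,y')=e^{\lambda\langle w,y-y'\rangle}k(y,y')=e^{\lambda^2/2}e^{-|y-y'-\lambda w|^2/2},$$
and let $\tilde K$ be its matrix on the observation points $X$. For $v\in\mathbb R^n$ and $\omega\sim\mathcal N(0,I_d)$,
$$v^\top\tilde Kv=e^{\lambda^2/2}\,\mathbb E\Big[\cos(\lambda\langle\omega,w\rangle)\,\Big|\sum_jv_je^{i\langle\omega,x_j\rangle}\Big|^2\Big].$$
The cosine is negative with probability at most $e^{-\pi^2/(8\lambda^2)}\le1/(4N)$. The squared modulus is at most $n|v|^2$, and $e^{\lambda^2/2}\le1.44$. So $v^\top\tilde Kv\ge-|v|^2/2$, and $(I+\tilde K)^{-1}$ has operator norm at most 2.

Conjugating the formula for $k_n$ by the diagonal matrix with entries $e^{\lambda\langle w,x_j\rangle}$ gives
$$e^{\lambda|x-z|}k_n(x,z)=\tilde k(x,z)-\tilde k(x,X)(I+\tilde K)^{-1}\tilde k(X,z).$$
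Its absolute value is at most $1.44+2n(1.44)^2\le6N$. ∎

**Lemma 11.** *On the line, $\sigma_n$ is nondecreasing on $[\max_ix_i,\infty)$.*

*Proof.* Write the variance as a ratio of determinants and expand along the noise terms on the diagonal:
$$\sigma_n^2(y)\det(I+K)=\sum_{P\subseteq\{1,\dots,n\}}\det K_{P,y}.$$
Here $K_{P,y}$ is the kernel matrix of the points $(x_i)_{i\in P}$ and $y$. Terms with a repeated point vanish.

For distinct points, the Karlin–McGregor formula identifies $\det K_{P,y}$ with the probability that independent Brownian bridges of duration one, each starting and ending at one of the points, never meet. Increasing $y$ translates the top bridge upward, which cannot decrease this probability. ∎

**Lemma 12.** *For $N\ge3$, an interval $Q$ of length $|Q|\ge\sqrt{\ln N}$ has $\gamma_N(Q)=O(|Q|\ln^{3/2}N)$.*

*Proof.* On $[0,\sqrt{\ln N}]$, expand $k(x,x')=\sum_je^{-(x^2+x'^2)/2}(xx')^j/j!$. The terms with $j\ge D=\lceil3\ln N\rceil$ contribute $\mathbb P(\mathrm{Poisson}(x^2)\ge D)\le1/N$ to the diagonal. So at most $N$ points in this piece have $\ln\det(I+K)\le D\ln(1+N)+1$. Cover $Q$ by translates of the piece and add the bounds using Fischer's inequality. ∎

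### A.3 The interval instances

The Fourier formula for the norm gives, for $\ell\ge1$,
$$\|\psi(\cdot/\ell)\|^2=\frac{\ell^4}{(2\ell^2-1)^{3/2}}\le\ell,\qquad\|e^{-(\cdot)^2/(2\ell^2)}\|^2=\frac{\ell^2}{(2\ell^2-1)^{1/2}}\le\ell .$$
Thus $\|\psi\|=1$ and $\|\psi_L\|\le1/2$. For large $L$, a constraint (8) satisfies $s\le0.7a$ everywhere. On $[L/4,L]$ it is positive, decreasing and at most $0.7aL^{-1/2}$.

**Proof of Lemma 4.** For large $L$ we have $s\ge L^{-3/2}$ on $[1,L]$. Let $x\in\Omega$ and $z\in\mathcal X\cap[1,L]$ with $|x-z|\le L^{-3}$. Every posterior has $\sigma(z)\le\sigma(x)+|x-z|$. So a well behaved dataset with $\beta\sigma\le\varepsilon$ on Ω has
$$\mu(z)-\beta\sigma(z)\ge s(z)-2\beta\sigma(z)\ge L^{-3/2}-6L^{-2}\ge0.$$
Hence $z\in R_\varepsilon(\Omega)$, and induction from the seed finishes the proof. ∎

For the rest of this subsection, assume that $L\le N$ and that $L$ and $L/\ln^{3/2}N$ are large. Lemma 10 then gives
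$$|k_n(x,z)|\le N^{-20}\qquad\text{whenever }n\le N,\ |x-z|\ge L/8.\tag{15}$$
We measure progress by $t_n=s/\sigma_n$, which is nondecreasing in $n$ on $[0,L]$. On $E$, by (3), a parameter that has passed the test in (4) by iteration $n$ satisfies
$$t_n(x)\ge B-\tfrac32a,\qquad\sigma_n(x)\le\frac{0.7a}{B-\frac32a}\le\frac12.\tag{16}$$

**Lemma 13.** *The following hold on $E$ for $n\le N$.*

*(a) Suppose that $t_j\ge\Lambda$ on $S_j\cap(L/4,L]$ for all $j\le n$. Then $t_n(y)\ge\min\{\Lambda,t_n(y')\}$ whenever $L/4\le y\le y'\le L$.*

*(b) If $\sigma_n(L)\le1/2$, every optimal pair has $|x-z|<L/8$.*

*(c) Within the first $N$ iterations, a run of consecutive evaluations in $[-1,5L/8]$ multiplies $t_n(L)$ by $1+O(N^{-38})$.*

*Proof.* Fix $y\in[1,L]$. If no evaluation up to iteration $n$ exceeds $y$, then $\sigma_n$ is nondecreasing on $[y,L]$ by Lemma 11. Otherwise, let $x_{j+1}\in S_j$ be the first evaluation exceeding $y$. Lemma 11 at iteration $j$ gives $\sigma_n(y)\le\sigma_j(y)\le\sigma_j(x_{j+1})$. Since $s$ decreases on $[L/4,L]$, this proves (a).

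Under the assumption of (b), the same two cases and (16) give $\sigma_n\le1/2$ on $[1,L]$. On $[-1,1]$, the first evaluation already gives $1-\sigma_n^2\ge e^{-4}/2$. By (13), an optimal pair has $|k_n(x,z)|\ge1/(160N)$, and (15) proves (b).

Each evaluation in (c) lowers $\sigma_n^2(L)$ by at most $N^{-40}$, while $\sigma_n^2(L)\ge1/(N+1)$. ∎

The next lemma localizes MES. Small covariances alone do not suffice here, because the values of an analytic process on one interval determine all its other values.

**Lemma 14.** *Let $n<N$ and let $\tilde f$ be a posterior sample of the objective. Put $S'=S_n\cap[-1,L/2]$, $F=\max_{S_n}\tilde f$ and $F'=\max_{S'}\tilde f$. If the posterior probability of $F\ne F'$ is at most $N^{-20}$, then every maximizer of $\alpha_n^{\rm MES}$ on $S_n$ lies in $[-1,5L/8]$.*

*Proof. Some parameter has gain at least $N^{-5}$.* Gaussian integration by parts gives
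$$\mathrm{Cov}(F,\tilde f(x))=\int k_n(z,x)\,\pi(dz)$$
for a probability measure π on $S_n$. For finite $S_n$, π is the law of the maximizer. In general, take a weak limit along finite subsets that become dense.

Some unit interval has π-mass at least $1/(L+1)$. Choose $x'\in S_n$ in it and integrate (11) against π. The left side is at least $e^{-1/2}/(L+1)$. So some $x\in\{x',x_1,\dots,x_n\}$ has
$$|\mathrm{Cov}(F,\tilde f(x))|\ge e^{-1/2}(N+1)^{-2}.$$
The Gaussian Poincaré inequality gives $\mathrm{Var}\,F\le1$, and the observation at $x$ is Gaussian with variance at most 2. A Gaussian variable that has correlation ρ with $F$ carries information at least $-\frac12\ln(1-\rho^2)$ about $F$. Therefore $\alpha_n^{\rm MES}(x)\ge N^{-5}$.

*Every $x\ge5L/8$ has smaller gain.* Let $Y$ be the standardized observation at $x$, and put $v=k_n(\cdot,x)/\sqrt{1+\sigma_n^2(x)}$. By (15), $|v|\le N^{-20}$ on $S'$. The process $\tilde f-vY$ is independent of $Y$. Its covariance has the squared RKHS norm $\|u\|_n^2+u(x)^2$.

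Let $w(y)=\exp(-y^2/(2N^{16}))$ and let $H$ be its norm in that space. Then $H^2\le N^8+N$, and $1-\tau\le w\le1$ on $S'$ with $\tau=N^{-14}$. Splitting off the direction $w$ gives
$$\tilde f=g+vY+Zw/H,$$
where $g$, $Y$ and $Z$ are independent and $Z$ is standard normal.

Condition on $g$ and $Y$, and write $H(F'-\max_{S'}g)=\Psi(Z)$. The function Ψ has slope in $[1-\tau,1]$, and $|\Psi(0)|\le HN^{-20}|Y|$. The density of $\Psi(Z)-\Psi(0)$ at a point $y$ is therefore at least $\varphi(y/(1-\tau))$. This function lies below φ and has integral $1-\tau$. So $\Psi(Z)$ is within $\tau+|\Psi(0)|$ of a standard normal in total variation.

It follows that $(Y,F)$ is within $2N^{-14}$ of the independent pair $(Y,\ \max_{S'}g+Z/H)$. It is thus within $4N^{-14}$ of the product of its own marginals. Let $\varrho$ be its density with respect to that product, so that $\mathbb E|\varrho-1|\le8N^{-14}$ under the product law.

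Data processing for the χ²-divergence, applied to the Gaussian pair $(Y,\tilde f(x))$, gives $\mathbb E(\varrho-1)^2\le\sigma_n^2(x)\le1$. Since $\varrho\ln\varrho-\varrho+1\le|\varrho-1|^{3/2}$, the Cauchy–Schwarz inequality yields
$$\alpha_n^{\rm MES}(x)\le\sqrt8\,N^{-7}<N^{-5}.\qquad∎$$

### A.4 Proof of Theorem 5

We work on $E$. Asymptotic notation refers to $C\to\infty$ with $c$ and η fixed, uniformly over (9) and over runs.

Fix an integer $m$ so large that $\kappa=\sqrt{e/(m-3/2)}\le\min\{10^{-3},\eta/7\}$. Take $a=\kappa B$ in (8), and set
$$h=L^{-3/10},\qquad f(x)=A\big(\psi_L(x)+\psi(x-L+h)\big),$$
with $A>0$ chosen so that $\|f\|^2+\|s\|^2=B^2$. The bracket has norm between $1/2$ and $3/2$, so $A\ge B/2$.

On $[-1,L-h]$ we have $f\le A\psi_L\le0.7AL^{-1/2}$. On $[L-h,L]$ the function $f$ is increasing, and $f(L)\ge(1-o(1))Ah$. It therefore suffices to prove that $S_N\cap[L-h,L]=\emptyset$. By (3), for all $n\le N$,
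$$|r_n-t_n|\le2\kappa B.\tag{17}$$

**Step 1: the first expansion.** After $n\le m$ evaluations of the seed, the average observation of $s$ is $\bar y=(1+o(1))B/\sqrt{m-3/2}$. Then
$$r_n(z)=\frac{\bar y\,k(z,1)\,n/(n+1)}{\sqrt{1-k(z,1)^2\,n/(n+1)}}.$$
This is largest at $z=1$, where it equals $\bar yn/\sqrt{n+1}$. Now $n^2/(n+1)$ is below $m-3/2$ for $n<m$ and above it for $n=m$, while $\beta_n=(1+o(1))B$.

So $S_n=\{1\}$ for $n<m$. At iteration $m$, all of $\mathcal X\cap[1-\ell,1]$ passes the test, for some $\ell\in(0,1)$ depending only on $m$. By (16), for $n\ge m$,
$$t_n\ge(1-2\kappa)B\quad\text{and}\quad\sigma_n\le\kappa\qquad\text{on }S_n.\tag{18}$$
In particular, Lemma 13(a) applies with $\Lambda=(1-2\kappa)B$.

**Step 2: the target $0$ stays informative.** Let $m\le n\le N$. Put $u=k_n(\cdot,0)/\sigma_n(0)$ and $\lambda=\max_{S_n}|u|$, so that $\|u\|\le1$. Since $\sigma_1^2(0)=1-1/(2e)$, inequality (12) gives
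$$\lambda\,\sigma_n(0)\ge\frac1{2eN}.\tag{19}$$
Choose $D=\lceil B^2/\sqrt{\ln B}\rceil$ equally spaced points of $\mathcal X\cap[1-\ell,1]$ with spacing $\Delta\ge\ell/(2D)$. This is possible on the grid because $L\ge B$. The absolute values at $0$ of their Lagrange polynomials sum to at most $(2/\Delta)^{D-1}/(D-1)!\le(4e/\ell)^D$. The interpolation remainder formula gives
$$\sigma_n(0)=u(0)\le(4e/\ell)^D\lambda+\sqrt{2^D/D!}\,.$$
The last term is $\exp(-(1+o(1))B^2\sqrt{\ln B})$, which is less than $\sigma_n(0)/2$ by (14). Thus $\sigma_n(0)\le e^{o(B^2)}\lambda$, and (19) gives $\lambda^2\ge e^{-o(B^2)}/N$.

Some $x\in S_n$ has $q_n(x,0)\ge\lambda^2/2$. Also $|r_n(0)|\le2\kappa B$, because $s(0)=0$. Lemma 2 and (9) now yield
$$\max_{S_n}\alpha_n^{\rm ISE}\ge\exp\big(-(c-\eta+2\kappa^2+o(1))B^2\big).\tag{20}$$

**Step 3: if $m\le n\le N$ and $t_n(L)\le(1-3\kappa)B$, then $S_n\cap[L-h,L]=\emptyset$.** Suppose that $y$ lies in this intersection. By (18) and Lemma 13(a), $\sigma_n\le L^{-1/2}$ on $[L/4,y]$.

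The function $u=k_n(\cdot,L)/\sigma_n(L)$ satisfies $|u|\le\sigma_n$ and $|u''|\le\sqrt3$. Linear extrapolation from the points $y-L^{-1/4}$ and $y$ gives
$$\sigma_n(L)=u(L)\le\sigma_n(y)+O(hL^{-1/4})\le\frac{s(y)}{(1-2\kappa)B}+o(L^{-1/2}).$$
Since $s(y)\sim s(L)\sim\kappa\psi(4)BL^{-1/2}$, we get $t_n(L)\ge(1-2\kappa-o(1))B$, a contradiction.

**Step 4: if $m\le n<N$ and $(1-4\kappa)B\le t_n(L)\le(1-3\kappa)B$, then $x_{n+1}\le5L/8$.** By Lemma 13(a) and (17), on $[L/4,L]$ we have
$$t_n\ge(1-4\kappa)B,\qquad r_n\ge(1-6\kappa)B,\qquad\sigma_n\le\sigma_*:=\kappa L^{-1/2}.$$

*An ISE step.* By Lemma 2, targets in $[L/4,L]$ have gain at most $\exp(-(c-6\kappa-o(1))B^2)$. This is below (20), because $6\kappa+2\kappa^2<\eta$. So the target of an optimal pair lies below $L/4$, and Lemma 13(b) gives $x_{n+1}\le3L/8$.

*An MES step.* By (12) at $z=7L/24$, some evaluated point $p\in S_n$ lies within $\sqrt{2\ln(2N)}$ of $z$, and hence in $[L/4,L/3]$. Since $\psi(4/3)>0.548$, we have $f(p)\ge0.545AL^{-1/2}$. By Step 3, every $x\in S_n\cap[L/2,L]$ has $f(x)\le\psi(2)AL^{-1/2}\le0.275AL^{-1/2}$. By (3), $|\mu_n^f-f|\le2B\sigma_*$ at these points. Therefore
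$$\mu_n^f(p)-\mu_n^f(x)\ge\tfrac18BL^{-1/2}\ge120B\sigma_* .$$
The event $F\ne F'$ of Lemma 14 thus requires $\sup_{[L/4,L]}|G|\ge60B\sigma_*$, where $G=\tilde f-\mu_n^f$.

The process $G$ has standard deviation at most $\sigma_*$ there, and its canonical metric is at most the Euclidean distance. Dudley's entropy bound gives $\mathbb E\sup G=O(\sigma_*\sqrt{\ln L})\le B\sigma_*$. The Borell–TIS inequality states that $\mathbb P(\sup G\ge\mathbb E\sup G+v\sigma_*)\le e^{-v^2/2}$ (see Adler and Taylor, 2007, for both). Hence $F\ne F'$ has posterior probability at most $2e^{-(59B)^2/2}\le N^{-20}$, and Lemma 14 applies.

**Step 5: conclusion.** By (14), $t_m(L)=o(B)$. If $t_N(L)<(1-4\kappa)B$, Step 3 finishes the proof. Otherwise, let $n_0>m$ be the first iteration with $t_{n_0}(L)\ge(1-4\kappa)B$. By (14) and (18),
$$t_{n_0}(L)\le(1-4\kappa)\sqrt{1+\kappa^2}\,B\le(1-3.5\kappa)B.$$
As long as $t_n(L)\le(1-3\kappa)B$, Step 4 places the next evaluation in $[-1,5L/8]$. Lemma 13(c) then gives $t_{n+1}(L)\le(1+O(N^{-38}))\,t_{n_0}(L)\le(1-3\kappa)B$. By induction this holds up to iteration $N$, and Step 3 finishes the proof. ∎

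### A.5 Remaining proofs

**Proof of Corollary 6.** (a) For $\ln N=O(B^2)$, Lemma 12 gives $\gamma_N=O(B^6\ln B)$. Hence $b_N=O(\sqrt{\ln B})$ and $\beta_N\sim B$. Fix $\eta\in(0,c)$. For large $B$, condition (7) holds at $N=\lceil e^{(c+\eta)B^2}\rceil$ with $\beta=2B$, and (9) holds at $N=\lfloor e^{(c-\eta)B^2}\rfloor$. Apply Theorem 3 in the first case, and Theorem 5 with Lemma 4 in the second.

(b) Take $\eta=c/2$ and $N=\lfloor\exp((c'L)^{2/3})\rfloor$. Lemma 12 gives $b_N=O(\sqrt{c'}\,L)$. So (9) holds for a small constant $c'$ and all large $L$. ∎

**Proof of Theorem 7.** We first localize the confidence bound. By Lemma 10, there is $W=O(\ln^{3/2}N)$ with $|k_n(x,z)|\le N^{-3}$ whenever $|x-z|\ge W$. Apply (1) with $\delta'=N^{-2}$ to each interval $[(j-1)W,(j+2)W]$ that meets $\mathcal X$. There are at most $N$ of these, and each has capacity $O(\ln^3N)$ by Lemma 12. By Markov's inequality, $\sum_{i\le N}|\nu_i|\le N^2$ with probability at least $1-1/N$. We work on these events and $E$, which together have probability at least $1-\delta-2/N$.

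For $z\in[jW,(j+1)W]$, split $\xi_n(z)=\sum_i\nu_ik_n(x_i,z)$ according to whether $x_i$ lies in the $j$-th interval. The inner part is $O(\ln^{3/2}N)\,\sigma_n(z)$. The outer part is at most $1/N\le\sigma_n(z)$. Hence, for an absolute constant $C'\ge1$ and all $n\le N$,
$$|r_n-t_n|\le b:=C'\ln^{3/2}N .$$
Choose $c'$ so that $b\le\sqrt L/20$.

Suppose that $x\ge L/4$ passes the test at iteration $j\le N$. By (16) and (14), $3/2\le t_j(x)\le0.7\sqrt{(j+1)/L}$, so $j\ge L$. The kernel matrix of $1,\dots,L$ has trace $L$ and eigenvalues at most 3, which gives $2\gamma_L\ge(L/3)\ln4$. Thus $\beta_j\ge\sqrt L/2\ge10b$ and $t_j(x)\ge9b$. So Lemma 13(a) applies with $\Lambda=9b$, and it suffices to show that $t_N(L)<9b$.

At the first iteration with $t_n(L)\ge4b$, inequality (14) gives $t_n(L)\le4\sqrt2\,b$. From then on, targets in $[L/4,L]$ have $r_n\ge3b$ and gain at most $(1+9b^2)e^{-9cb^2}$. The target $0$ has $|r_n(0)|\le b$, so by (12) and Lemma 2 it offers gain at least $\frac c8(2eN)^{-2}e^{-cb^2}$. This is larger, since $b^2\ge\ln^3N$.

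By Lemma 13(b), all remaining evaluations lie below $3L/8$. Lemma 13(c) then gives $t_N(L)<6b$. ∎

**Proof of Theorem 8.** The kernel $D_n=k-k_n$ is positive semidefinite, and
$$\mu_n(z)=\theta\big(1-D_n(z,0)\big)+\xi_n(z),\qquad|D_n(z,0)|\le\sqrt{1-\sigma_n^2(z)},\qquad|\xi_n|\le\frac{\theta\sigma_n}{100}.$$
Let $1\le n\le N$. Since $\sigma_n^2(0)\le1-1/(2e)$, we have $|r_n(0)|\le\theta\sigma_n(0)+\theta/100\le0.92\theta$. By (12) and Lemma 2, the target $0$ offers gain at least
$$\tfrac c8(2eN)^{-2}e^{-0.85c\theta^2}\ge\tfrac c8(2e)^{-2}e^{-0.95c\theta^2}.$$
A target with $D_n(z,0)<1/100$ has $r_n(z)\ge0.98\theta$. Its gain is at most $(1+\theta^2)e^{-0.96c\theta^2}$, which is smaller for large θ.

So every optimal pair $(x,z)$ has $D_n(z,0)\ge1/100$. Then $k(z,0)$ or $|k_n(z,0)|$ is at least $1/200$, and Lemma 10 gives $|z|=O(\ln^{3/2}(4N))$. Also $1-\sigma_n^2(z)\ge10^{-4}$, so (13) and Lemma 10 give $|x-z|=O(\ln^{3/2}(4N))$. This confines all evaluations to a ball of the claimed order.

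Finally, if $\sigma_n^2(y)\ge3/4$, then $\mu_n(y)\le1.51\theta<2\theta\sigma_n(y)$, and $y$ fails the test. By (12), any parameter that passes it lies within $\sqrt{2\ln(4N)}$ of an evaluation. ∎

**Proof of Corollary 9.** Take $N=L^{13}$, $\beta=2L$ and $\varepsilon=L^{-2}$. Lemma 12 gives $\gamma_N=O(L\ln^{3/2}L)$. So $\beta\ge\beta_N+1$ for large $L$, and the right side of (7) is $O(L^{12}\ln^3L)$. Apply Theorem 3 and Lemma 4. ∎
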